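\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Sys}{\mathcal S}
\newcommand{\hX}{\widehat X}
\newcommand{\hB}{\widehat B}
\newcommand{\AND}{\mathrel{\&}}

\title{The First-Order Theory of Orthologic Subtyping\\
Is Decidable in Locally Finite Open Universes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthologic type systems decide subtyping between given types under ground assumptions. Inferring type arguments and comparing polymorphic signatures also require quantifiers over types. We interpret these quantifiers in \emph{open universes}: locally finite ortholattices, with covariant, contravariant and invariant constructors, that realize every finite extension of each of their finite subalgebras. A witness may thus be a new abstract type, and constructors are not assumed injective. We prove that the full first-order theory of open universes is decidable. Every formula is effectively equivalent to a Boolean combination of subtyping judgments between types with least and greatest fixed points. For $\forall\exists$ sentences without fixed points, the finiteness assumption can be dropped, and subsumption of constrained type schemes is coNP-complete. We also deduce that the Fra\"iss\'e limits of finite lattices and of finite ortholattices have decidable first-order theories.
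\end{abstract}

\section{Introduction}

Lattices describe subtyping with few laws and, unlike Boolean algebras, admit fast algorithms. Guilloud and Kun\v{c}ak~\cite{GK25} build on this to propose \emph{orthologic type systems}. Types form an ortholattice under union, intersection and negation, and each type constructor is an uninterpreted function with a declared variance. Whether $m$ ground assumptions entail a subtyping judgment is then decidable in time $O(n^2(1+m))$. Because a judgment must hold in all such algebras, the approach respects the open-world assumption: declaring more types never invalidates what has been proved.

This algorithm applies once all types are known. A type checker must also reason about types it does not know. It asks whether a polymorphic function has suitable type arguments, whether one constrained signature is more general than another, and whether one choice of a type works under the assumptions of several branches. These questions are first-order formulas over subtyping, with increasing numbers of quantifier alternations. They are left open by~\cite{GK25}, which suggests that type arguments be supplied by hand.

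The obvious readings of the quantifiers are unpromising. Validity in all algebras is undecidable, since invariant constructors can encode an arbitrary graph. Letting quantifiers range over type expressions closes the world again. Moreover, the first-order theory is undecidable both for free lattices~\cite{NP3} and for non-structural subtyping on trees~\cite{Su}.

We let the open-world assumption determine what the quantifiers mean. At any moment a finite hierarchy of types has been declared. A type with a given property \emph{exists} if the hierarchy can be extended to contain one, without changing the operations or the order on the old types. The structures in which quantifiers behave in this way are the locally finite, existentially closed algebras. We call them open universes. On ground entailments they give exactly the subtyping relation of~\cite{GK25}.

The usual route to deciding such a theory is a model completion, and lattices have none~\cite{KM}. Hiding a variable can leave infinitely many independent conditions on the remaining ones. We summarize these conditions by recursive types. The difficulty is then to eliminate a quantifier from constraints that already contain recursive types, on both sides of the assumptions, and to produce a \emph{finite} extension as a witness. We show that all the relevant information about such extensions is the solution of one system of fixed-point equations over the old hierarchy.

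\paragraph{Contributions}
\begin{enumerate}
\item We characterize when constraints with nested least and greatest fixed points can be satisfied in a finite extension of a finite algebra. The condition is a computable quantifier-free formula of the same language (Theorem~\ref{thm:extension}). The proof also decides entailment between such recursive types over finite algebras.

\item We deduce our main result: open universes admit effective quantifier elimination into recursive types, and their first-order theory is decidable (Theorem~\ref{thm:main}). This holds for every finite signature of constructors, with arbitrary variances.

\item We prove that the Fra\"iss\'e limits of finite lattices, bounded lattices and ortholattices have decidable theories (Theorem~\ref{thm:fraisse}). To our knowledge this is new even for lattices.

\item For $\forall\exists$ sentences without fixed points, we show that allowing infinite hierarchies does not change validity. Subsumption of constrained type schemes lies in this fragment and is coNP-complete (Section~\ref{sec:subsumption}).
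\end{enumerate}

Like~\cite{GK25}, we study the subtyping relation and do not fix a term language. We give no elementary bound on the running time of the full decision procedure.

\section{Quantified Subtyping Constraints in Type Checkers}
\label{sec:examples}

We begin with informal examples. We write $\land,\lor,\neg$ for operations on types, and $\AND$, ``or'', $\Rightarrow$ for logical connectives.

\paragraph{Bounds of Abstract Types}
Let \texttt{F} be covariant, and consider the declaration
\begin{verbatim}
    type X >: A | F[X] <: B
\end{verbatim}
The bounds can be met if $\exists x.\ a\lor F(x)\le x \AND x\le b$. They imply $a\le b$, then $a\lor F(a)\le b$, and so on. A single judgment about a least fixed point, $\mu z.(a\lor F(z))\le b$, is equivalent to the existential formula. This is the simplest case of our elimination theorem.

A witness need not be expressible by the old types. Consider
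\[
\exists x.\ \top\le a\lor x \AND \top\le a\lor\neg x .
\]
If $a=\bot$, the constraints force $\top\le\bot$. Otherwise a new type, comparable only with $\bot$ and $\top$, is a witness. Thus positive constraints can express a negative condition, here $a\not\le\bot$.

\paragraph{Subsumption of Constrained Signatures}
An implementation must be at least as general as the signature it implements:
\begin{verbatim}
    def f[A where C]: T      // declared
    def f[X where D]: S      // implemented
\end{verbatim}
Here \texttt{C} and \texttt{D} are lists of subtyping constraints. Following Trifonov and Smith~\cite{TS}, the second scheme \emph{subsumes} the first if every instance of the first lies above an instance of the second. Under ambient assumptions $\Gamma$, this is the universal closure of
\begin{equation}\label{eq:subsume}
\Gamma\AND C\ \Rightarrow\ \exists \bar x.\ D\AND S\le T .
\end{equation}
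Checking that a call has suitable type arguments is a question of the same form.

\paragraph{Local Assumptions and Best Solutions}
Pattern matching on generalized algebraic datatypes gives each branch its own assumptions~\cite{SP}. Inference then produces constraints such as
\[
\exists x.\ \bigl(\forall \bar a.\ C_1\Rightarrow\exists\bar y.\,D_1\bigr)\AND
\bigl(\forall \bar b.\ C_2\Rightarrow\exists\bar z.\,D_2\bigr),
\]
where $x$ may occur in $C_1$ and $C_2$. Nested matches add alternations, and so does asking whether a constraint has a least solution. Theorem~\ref{thm:main} decides all such formulas in open universes.

As in~\cite{GK25}, variance is the only law of a constructor. In particular, $F(a)\le F(b)$ does not entail $a\le b$. A type system that relies on instances of this rule has to put them into its constraints.

\section{Preliminaries on Ortholattices and Fixed Points}

\begin{definition}[Models]
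An \emph{ortholattice} is a bounded lattice with an order-reversing involution $\neg$ such that $x\land\neg x=\bot$. A \emph{signature} $\Sigma$ is a finite set of function symbols, each argument of which is declared invariant, covariant or contravariant. A \emph{model} (an $\mathit{OL}^+$ in~\cite{GK25}) is an ortholattice with a function for each symbol, monotone in the covariant arguments and antimonotone in the contravariant ones. It is \emph{trivial} if $\bot=\top$, and \emph{locally finite} if every finite subset generates a finite subalgebra.
\end{definition}

Negating a contravariant argument makes it covariant, and changes neither subalgebras nor embeddings. We therefore assume that each symbol has the form $F(\bar y;\bar z)$, invariant in $\bar y$ and covariant in $\bar z$. Its \emph{dual} $F^\partial(\bar y;\bar z)=\neg F(\bar y;\neg\bar z)$ is also covariant in $\bar z$. The signature is part of the input of all our algorithms.

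\begin{definition}[Terms and Formulas]
\emph{Plain terms} are built from variables, $\bot,\top,\land,\lor,\neg$ and $\Sigma$. \emph{Terms} may also use the binders $\mu z.T$ and $\nu z.T$, provided that $z$ is \emph{positive} in $T$: each free occurrence lies under an even number of negations and outside all invariant arguments. \emph{Formulas} are first-order formulas with atoms $S\le T$. A formula is plain if all its terms are. A \emph{literal} is an atom or a negated atom.
\end{definition}

In a locally finite model, $\mu z.T$ and $\nu z.T$ are evaluated by iterating $T$ from $\bot$ and from $\top$. By induction, the value of a term lies in the subalgebra generated by the values of its free variables, so these iterations terminate. The same induction shows that embeddings preserve values. Hence embeddings between locally finite models preserve and reflect all quantifier-free formulas.

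\begin{definition}[Open Universe]
An \emph{open universe} is a locally finite model $U$ with the following property. For every finite subalgebra $M\subseteq U$ and every finite model $M'\supseteq M$, some embedding of $M'$ into $U$ is the identity on $M$. A sentence is \emph{valid} if it holds in all open universes.
\end{definition}

\begin{definition}[Equation Systems]
A \emph{system} over a finite lattice $L$ has finitely many unknowns $Z$, each with an equation $Z=f_Z$ and a \emph{priority} in $\mathbb N$. The expression $f_Z$ is monotone in each occurrence of an unknown. The \emph{solution} is the nested fixed point in which higher priorities are outermost, odd priorities are solved as least fixed points, and even priorities as greatest fixed points.
\end{definition}

If all priorities are odd, the solution is the least simultaneous fixed point. If all are even, it is the greatest. Terms and systems can be effectively translated into each other~\cite{AN}.

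The \emph{game} of a system has positions $(m,Z)$ with $\bot\ne m\in L$. Prover assigns an element of $L$ to each occurrence of an unknown in $f_Z$, so that $f_Z$ evaluates to an element $\ge m$. Refuter picks an occurrence, say of $Z'$, and an element $m'\neq\bot$ below the one assigned to it. Play continues from $(m',Z')$. A player who cannot move loses. Prover wins an infinite play if the highest priority seen infinitely often is even.

\begin{theorem}[Baldan, K\"onig, Mika-Michalski and Padoan {\cite[Section 4]{BKMP}}]
\label{thm:game}
Prover wins from $(m,Z)$ if and only if $m$ is below the value of $Z$ in the solution.
\end{theorem}

In~\cite{BKMP} Prover assigns one element to each unknown. Our version follows by giving each occurrence its own innermost equation. We also use three standard facts~\cite{GTW}. Finite parity games are positionally determined. They can be solved in polynomial time when the number of priorities is bounded. Finally, a nondeterministic parity automaton can be effectively determinized.

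\section{Extension Problem for Ortholattice Types with Constructors}
\label{sec:extension}

The following theorem is the core of the paper. This section treats the order and the fixed points. Section~\ref{sec:qe} treats invariant arguments and completes the proof.

\begin{theorem}[Extension Theorem]\label{thm:extension}
Let $\varphi(\bar a,\bar x)$ be a quantifier-free formula, possibly with fixed points.
\begin{enumerate}
\item One can compute a quantifier-free formula $\psi(\bar a)$, possibly with fixed points, such that for every finite model $M$ and all values of $\bar a$ in $M$,
\[
M\models\psi(\bar a)\iff M'\models\exists\bar x.\,\varphi(\bar a,\bar x)\ \text{ for some finite model } M'\supseteq M .
\]
\item It is decidable whether $\varphi$ is satisfiable in some finite model.
\end{enumerate}
\end{theorem}

\subsection{Problems and Profiles}

\begin{definition}[Term Graphs, Problems]
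A \emph{term graph} $N$ is a system whose unknowns, called \emph{nodes}, have right-hand sides of the forms
\[
\bot,\quad\top,\quad x,\quad\neg x,\quad q_1\land q_2,\quad q_1\lor q_2,\quad F(\bar y;\bar q),\quad F^\partial(\bar y;\bar q).
\]
Here $x,\bar y$ are variables and the $q_i$ are nodes, called \emph{successors}. We write $\sem q$ for the value of $q$. For each variable $x$ of $N$, we require distinguished nodes $x^+$ and $x^-$ with right-hand sides $x$ and $\neg x$.

A \emph{problem} $P=(N,A,E)$ adds a symmetric set $A$ of pairs of nodes, the \emph{axioms}, and a set $E$ of pairs of nodes. It stands for the conditions
\[
\neg\sem s\le\sem t\quad\text{for }(s,t)\in A,\qquad\qquad
\sem p\not\le\neg\sem q\quad\text{for }(p,q)\in E .
\]
\end{definition}

Every conjunction of literals can be turned into a problem. First replace each invariant argument $T$ by a fresh variable $y$, and add $y\le T$ and $T\le y$. This is possible because no free variable of $T$ is bound by an enclosing $\mu$ or $\nu$. Then push negations inward, using duals and $\neg\mu z.T=\nu z.\neg T[\neg z/z]$, and translate the terms into a graph. An equation $q=q'$ is written $q=q'\land q'$. The literal $S\le T$ gives the axioms $(\neg S,T)$ and $(T,\neg S)$, and $S\not\le T$ gives the pair $(S,\neg T)$ in $E$. Plain literals yield an acyclic graph of linear size, which can also be evaluated in infinite models.

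\begin{definition}[Bases, Witnesses]
A \emph{base} is a finite nontrivial model $M$ of a subsignature $\Sigma_0\subseteq\Sigma$, together with values in $M$ for some of the variables. These variables are \emph{visible} and the others are \emph{hidden}. A \emph{witness} for $P$ is a finite model of $\Sigma$ whose $\Sigma_0$-reduct extends $M$, with values for the hidden variables that satisfy $P$.
\end{definition}

Fix a base $M$ and a problem $P$. For now we ignore that different variables may have equal values. We regard each pair $G=(F,\bar y)$ occurring in $N$ as a separate monotone symbol, called a \emph{head}, and write $G(\bar q)$ and $G^\partial(\bar q)$. The head is \emph{visible} if $F\in\Sigma_0$ and all of $\bar y$ are visible. It then denotes a function $G^M$ on $M$.

\begin{definition}[Interpretations, Profiles]
An \emph{interpretation} of $(N,A)$ is a finite ortholattice $L\supseteq M$ with values for the hidden variables and a monotone function $G^L$ for each head. We require that $G^L$ extends $G^M$ for visible $G$, and that the axioms hold. Its \emph{profile} $(X,B)$ consists of the following elements of $M$, for all nodes $p,q$:
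\[
X_q=\bigvee\{m\in M\mid m\le\neg\sem q\},\qquad
B_{p,q}=\begin{cases}\top&\text{if }\sem p\le\neg\sem q,\\ \bot&\text{otherwise.}\end{cases}
\]
Families $(X,B)$ are ordered pointwise. A family is \emph{consistent} if $X_s\le\neg X_t$ for all $(s,t)\in A$.
\end{definition}

Every witness gives an interpretation. Any family below a consistent one is consistent.

We now write down the closure conditions that profiles satisfy. The \emph{test} $[S\le T]$ has value $\top$ if $S\le T$, and $\bot$ otherwise.

\begin{definition}[Profile Equations]
The equations $\Sys(N,A)$ over $M$ are
\begin{align*}
X_p&=\lambda(p)\ \lor\ B_{p,p}\ \lor\bigvee_{(s,t)\in A}(B_{p,s}\land X_t),\\
B_{p,q}&=[\neg X_p\le X_q]\ \lor\ R(p,q)\ \lor\ R(q,p),
\end{align*}
where $\lambda$ and $\rho$ are given in Table~\ref{tab:local}, and $R(p,q)$ abbreviates
\[
\rho(p,q)\ \lor\ B_{p,p}\ \lor\bigvee_{(s,t)\in A}(B_{p,s}\land B_{q,t}).
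\]
\end{definition}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
$p$ & $\lambda(p)$ & $\rho(p,q)$\\\hline
$\bot$ & $\top$ & $\top$\\
$\top$ & $\bot$ & $\bot$\\
$x$ & $\neg x$, if $x$ is visible & $\top$, if $q=\neg x$\\
$\neg x$ & $x$, if $x$ is visible & $\top$, if $q=x$\\
$p_1\land p_2$ & $X_{p_1}\lor X_{p_2}$ & $B_{p_1,q}\lor B_{p_2,q}$\\
$p_1\lor p_2$ & $X_{p_1}\land X_{p_2}$ & $B_{p_1,q}\land B_{p_2,q}$\\
$G(\bar p)$ & $G^\partial(X_{p_1},\dots,X_{p_r})$, if $G$ is visible & $\bigwedge_i B_{p_i,q_i}$, if $q=G^\partial(\bar q)$\\
$G^\partial(\bar p)$ & $G(X_{p_1},\dots,X_{p_r})$, if $G$ is visible & $\bigwedge_i B_{p_i,q_i}$, if $q=G(\bar q)$
\end{tabular}
\caption{The parts of the profile equations that depend on the right-hand sides of $p$ and $q$. An entry whose condition fails is $\bot$.}
\label{tab:local}
\end{table}

The three parts of $R$ correspond to the logical rules, the \textsc{Replace} rule and the \textsc{AxiomCut} rule of~\cite{GK25}. The test represents a cut on an element of the base. All right-hand sides are monotone in each occurrence of an unknown. In the least fixed point, $B_{p,q}=B_{q,p}\in\{\bot,\top\}$.

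\begin{lemma}[Soundness]\label{lem:sound}
The profile of an interpretation is consistent and lies above the least fixed point of $\Sys(N,A)$. For acyclic $N$, this remains true if $L$ is infinite.
\end{lemma}
\begin{proof}
Let $(X,B)$ be the profile. For an axiom $(s,t)$ we have $X_s\le\neg\sem s\le\sem t\le\neg X_t$, which is consistency. It remains to see that $(X,B)$ is a pre-fixed point. So we check that each joinand for $X_p$ is below $\neg\sem p$, and that each joinand for $B_{p,q}$ with value $\top$ implies $\sem p\le\neg\sem q$.

For the entries of Table~\ref{tab:local}, this follows from the ortholattice laws and monotonicity. For example, if $p=G(\bar p)$ with $G$ visible, then
$G^\partial(X_{p_1},\dots)\le G^\partial(\neg\sem{p_1},\dots)=\neg\sem p$.
If $B_{p,p}=\top$, then $\sem p=\bot$. If $B_{p,s}=\top$ and $(s,t)\in A$, then $\sem p\le\sem t$. This gives $X_t\le\neg\sem p$, and it gives $\sem p\le\neg\sem q$ when $B_{q,t}=\top$. If the test holds, then $\sem p\le\neg X_p\le X_q\le\neg\sem q$. We have used only that the values $\sem q$ satisfy the equations of $N$ and the axioms.
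\end{proof}

The converse uses the ortholattice of closed sets of a symmetric relation~\cite{Goldblatt}, in the manner of semantic proofs of cut elimination~\cite{Okada}.

\begin{lemma}[Completeness for Greatest Fixed Points]\label{lem:complete}
Suppose that all priorities of $N$ are even and that the least fixed point $(X,B)$ of $\Sys(N,A)$ is consistent. Then $(X,B)$ is the profile of an interpretation.
\end{lemma}
\begin{proof}
Let $W$ be the disjoint union of $M$ and the set of nodes. Define a symmetric relation $\sim$ on $W$ by
\[
m\sim m'\iff m\le\neg m',\qquad m\sim q\iff m\le X_q,\qquad p\sim q\iff B_{p,q}=\top .
\]
It has three properties, for all $u,v\in W$.
\begin{enumerate}
\item[(a)] \emph{If $u\sim u$, then $u\sim v$.} For a node, this is the joinand $B_{u,u}$ of the two equations. For $u\in M$, the hypothesis gives $u=\bot$.
\item[(b)] \emph{If $m\in M$, $u\sim m$ and $v\sim\neg m$, then $u\sim v$.} For two nodes, $\neg X_u\le\neg m\le X_v$, so the test holds. If $v\in M$, then $v\le m$, and $u\sim m$ implies $u\sim v$. The case $u\in M$ is symmetric.
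\item[(c)] \emph{If $(s,t)\in A$, $u\sim s$ and $v\sim t$, then $u\sim v$.} For two nodes, use $R(u,v)$. If $u$ is a node and $v\in M$, then $v\le B_{u,s}\land X_t\le X_u$. The opposite case follows because $A$ is symmetric. For $u,v\in M$, consistency gives $u\le X_s\le\neg X_t\le\neg v$.
\end{enumerate}

\textbf{The ortholattice.} For $Y\subseteq W$, let $Y^\perp=\{u\mid u\sim v\text{ for all }v\in Y\}$. Call $Y^{\perp\perp}$ the closure of $Y$. The closed sets form a finite lattice $L$ with the order-reversing involution $Y\mapsto Y^\perp$. Its meet is intersection and its least element is $W^\perp$. By (a), $Y\cap Y^\perp\subseteq W^\perp$, so $L$ is an ortholattice.

Write $\langle u\rangle$ for the closure of $\{u\}$. For $m\in M$, the relation $m\sim\neg m$ and (b) give
\begin{equation}\label{eq:principal}
\langle m\rangle=\{\neg m\}^\perp=\{m'\in M\mid m'\le m\}\cup\{q\mid\neg m\le X_q\}.
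\end{equation}
So $m\mapsto\langle m\rangle$ is injective and preserves negation. It preserves $\bot$ and joins, because $\{\bot\}^\perp=W$ and $\{m\lor m'\}^\perp=\{m\}^\perp\cap\{m'\}^\perp$. It therefore embeds $M$ into $L$.

\textbf{Variables and heads.} Give a hidden variable $x$ the closure of the set of nodes with right-hand side $x$. Let $G^L(\bar Y)$ be the closure of the following \emph{generators}:
\begin{itemize}
\item the nodes $p=G(\bar p)$ with $p_i\in Y_i$ for all $i$;
\item if $G$ is visible, the elements $G^M(\bar m)$ with $m_i\in Y_i\cap M$ for all $i$.
\end{itemize}
This function is monotone. For visible $G$ we need $G^L(\langle m_1\rangle,\dots)=\langle G^M(\bar m)\rangle$. The element $G^M(\bar m)$ is a generator. By~\eqref{eq:principal}, every other generator in $M$ is below it. A generator $p=G(\bar p)$ has $\neg m_i\le X_{p_i}$, so
\[
\neg G^M(\bar m)=G^\partial(\neg\bar m)\le\lambda(p)\le X_p .
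\]
Thus all generators lie in $\langle G^M(\bar m)\rangle$, as required.

\textbf{Every node $q$ belongs to $\sem q$.} The solution of $N$ is its greatest fixed point. So it suffices to show that each $q$ belongs to its right-hand side, evaluated with $\langle q_i\rangle$ for each successor $q_i$.
\begin{itemize}
\item For $q=\top$ this is clear. For $q=\bot$, Table~\ref{tab:local} gives $q\in W^\perp$.
\item For $q=x$ or $q=\neg x$ with $x$ visible, use $\lambda(q)$ and~\eqref{eq:principal}. For hidden $x$, the case $q=x$ holds by definition. A node $q=\neg x$ is related by $\rho$ to every node with right-hand side $x$.
\item For $q=q_1\land q_2$, the table gives $\{q_i\}^\perp\subseteq\{q\}^\perp$, so $q\in\langle q_1\rangle\cap\langle q_2\rangle$.
\item For $q=q_1\lor q_2$, it gives $q\in(\{q_1\}^\perp\cap\{q_2\}^\perp)^\perp=\langle q_1\rangle\lor\langle q_2\rangle$.
\item A node $q=G(\bar q)$ is a generator of $G^L(\langle q_1\rangle,\dots)$.
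\item A node $q=G^\partial(\bar q)$ must be related to each generator of $G^L(\{q_1\}^\perp,\dots)$. For a generator $p=G(\bar p)$ we have $p_i\sim q_i$, so $\rho(p,q)=\top$. For a generator $G^M(\bar m)$ we have $m_i\le X_{q_i}$, so $G^M(\bar m)\le\lambda(q)\le X_q$.
\end{itemize}

\textbf{Axioms and profile.} For $(s,t)\in A$, property (c) now yields
$\sem s^\perp\subseteq\{s\}^\perp\subseteq\langle t\rangle\subseteq\sem t$.
So $L$ is an interpretation. If $\langle m\rangle\subseteq\sem q^\perp$ then $m\sim q$, and if $\sem p\subseteq\sem q^\perp$ then $p\sim q$. Hence the profile of $L$ is below $(X,B)$. By Lemma~\ref{lem:sound} they are equal.
\end{proof}

\subsection{Least Fixed Points}

To handle odd priorities, we bound how often they may be unfolded. The counters are those of the reduction from parity games to safety games~\cite{BJW}.

\begin{definition}[Bounded Graph]
For $k\in\mathbb N$, the graph $N_k$ has the nodes $(q,c)$, where $q$ is a node of $N$ and $c$ gives a counter in $\{0,\dots,k\}$ to each odd priority of $N$. It has one more node, \emph{overflow}, with right-hand side $\bot$. Leaving a node of priority $d$ resets the counters of all lower priorities to $0$, and increments counter $d$ if $d$ is odd. The equation of $(q,c)$ is that of $q$, with each successor $q'$ replaced by $(q',c')$ for the updated counters $c'$. If a counter would exceed $k$, the successor is replaced by overflow instead. All priorities of $N_k$ are $0$.
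\end{definition}

We identify $q$ with $(q,\bar 0)$, in the axioms too, and write $\sem q_k$ for its value in $N_k$.

\begin{lemma}\label{lem:approx}
In a finite ortholattice with values for the variables and monotone functions for the heads, $\sem q_k\le\sem q$ for all $k$. Equality holds for all sufficiently large $k$.
\end{lemma}
\begin{proof}
The game of $N_k$ is the game of $N$ with counters attached. Prover loses it on reaching overflow, and wins all its infinite plays. In an infinite play without overflow, the highest recurring priority of $N$ is even. So a winning strategy for Prover in $N_k$ also wins in $N$.

Conversely, take a positional winning strategy for Prover in $N$, and let $k$ be at least the number of positions. If counter $d$ overflowed, a position of odd priority $d$ would occur twice with no higher priority in between. Refuter could then win by repeating this cycle. So the strategy wins in $N_k$. Apply Theorem~\ref{thm:game}.
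\end{proof}

The bound $k$ depends on the lattice, so no single $N_k$ suffices. We need the limit of the profile equations of $N_k$. We obtain it from a winning condition on threads, as in games for the $\mu$-calculus~\cite{NW} and for $\mu$-lattices~\cite{Santocanale}.

\begin{definition}[Threads]
The unknown $X_p$ has one \emph{slot}, holding $p$. The unknown $B_{p,q}$ has two, holding $p$ and $q$. Consider a slot of an occurrence on the right of a profile equation.
\begin{itemize}
\item If it is written $s$ or $t$, it is \emph{fresh}.
\item If it is written $p$ or $q$, it \emph{continues} the corresponding slot of the left-hand side. In particular, both slots of $B_{p,p}$ continue the slot of $p$.
\item If it is written $p_i$ or $q_i$, it continues the slot of $p$ or $q$ by a \emph{step}. The priority of the step is that of $p$ or $q$, respectively.
\end{itemize}
A \emph{thread} of a play is a sequence of slots in consecutive positions, each continuing the one before. It is \emph{odd} if it has infinitely many steps and their highest recurring priority is odd. The \emph{thread game} has the moves of the game of $\Sys(N,A)$, and Prover wins an infinite play exactly when it has an odd thread.
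\end{definition}

Label each occurrence with the information just listed: which slots continue which, and the priorities of any steps. A nondeterministic parity automaton can read a sequence of labels, guess a thread and check that it is odd. Let $\mathcal D$ be an equivalent deterministic parity automaton, with transition function $\delta$. It depends only on the set of priorities of $N$.

\begin{definition}[Canonical Family]
The system $\widehat\Sys(N,A)$ has an unknown $Z^\sigma$ for each unknown $Z$ of $\Sys(N,A)$ and each state $\sigma$ of $\mathcal D$. Its priority is that of $\sigma$. Its equation is that of $Z$, where an occurrence of $Z'$ with label $\ell$ becomes $Z'^{\,\delta(\sigma,\ell)}$. The \emph{canonical family} $(\hX,\hB)$ is the solution of this system at the initial state of $\mathcal D$.
\end{definition}

The game of $\widehat\Sys(N,A)$ is the thread game with the state of $\mathcal D$ recorded. By Theorem~\ref{thm:game}, Prover wins the thread game from $(m,Z)$ exactly when $m$ is below the value of $Z$ in the canonical family. If $N$ is acyclic, no thread is odd, so the canonical family is the least fixed point of $\Sys(N,A)$.

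\begin{lemma}\label{lem:limit}
Let $(X^k,B^k)$ be the least fixed point of $\Sys(N_k,A)$, restricted to the nodes of $N$. Then $(\hX,\hB)\le(X^k,B^k)$ for all $k$. Equality holds for all sufficiently large $k$.
\end{lemma}
\begin{proof}
Give all unknowns of $\Sys(N_k,A)$ priority $1$, and call the resulting game the $k$-game. Prover loses all its infinite plays. Each slot in this game carries counters. They are zero in initial and fresh slots, are copied along threads, and are updated at steps. Until some slot holds overflow, the moves are those of the thread game. Once a slot holds overflow, the current equation has the joinand $\top$. Prover then wins by assigning $\bot$ to every occurrence.

Suppose that Prover wins the thread game from $(m,Z)$. Let her follow the same strategy in the $k$-game until an overflow occurs. An infinite play would have an odd thread, and along that thread a counter would overflow. So all plays are finite, and she wins.

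Suppose instead that Refuter wins the thread game from $(m,Z)$. Fix a positional winning strategy for him in the game of $\widehat\Sys(N,A)$. Let $k$ be at least twice the number of positions of that game, and let him use this strategy in the $k$-game.

Assume that counter $d$ overflows in some slot. Each slot continues at most one slot, so we can trace its thread backward. This thread has more than $k$ steps of the odd priority $d$, with no step of higher priority between them. Two of these steps start from the same slot of the same position of the game of $\widehat\Sys(N,A)$. In that game Prover can repeat her moves between the two steps forever, and Refuter's replies repeat as well. The thread returns to the same slot each time, so the repeated play has an odd thread. This contradicts the choice of the strategy. Hence no overflow occurs, Refuter is never stuck, and he wins the $k$-game.

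Both claims now follow from Theorem~\ref{thm:game}.
\end{proof}

\begin{theorem}[Least Profile]\label{thm:profile}
The profile of every interpretation of $(N,A)$ is consistent and lies above $(\hX,\hB)$. If $(\hX,\hB)$ is consistent, it is itself the profile of an interpretation.
\end{theorem}
\begin{proof}
Let $L$ be an interpretation. By Lemma~\ref{lem:approx}, for large $k$ it is also an interpretation of $(N_k,A)$, with the same values at the nodes of $N$. By Lemmas~\ref{lem:sound} and~\ref{lem:limit}, its profile is consistent and lies above $(X^k,B^k)\ge(\hX,\hB)$.

Now let $(\hX,\hB)$ be consistent, and choose $k$ with $(X^k,B^k)=(\hX,\hB)$. Consistency involves only nodes of $N$, so Lemma~\ref{lem:complete} applies to $(N_k,A)$. It gives an interpretation $L$ whose profile on the nodes of $N$ is $(\hX,\hB)$. Evaluate $N$ itself in $L$. By Lemma~\ref{lem:approx}, the values of its nodes can only increase. This preserves each axiom $\neg\sem s\le\sem t$, and can only decrease the profile. By the first part, the profile is still $(\hX,\hB)$.
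\end{proof}

\section{Quantifier Elimination Algorithm}
\label{sec:qe}

The system $\widehat\Sys(N,A)$ depends on which variables and symbols are visible, but not on $M$. So each $\hX_q$ and each $\hB_{p,q}$ is given by a computable term in the visible variables. These terms contain tests, which we remove next. For the purpose of positivity, the left side of a test counts as one negation.

\begin{lemma}[Removing Tests]\label{lem:tests}
A quantifier-free formula whose terms contain tests can be effectively transformed into a quantifier-free formula without tests that is equivalent to it in all finite models.
\end{lemma}
\begin{proof}
Call a term \emph{tame} if no test in it has a free variable that is bound by an enclosing $\mu$ or $\nu$. If all terms of a formula are tame, take an innermost test $[S\le T]$, distinguish whether $S\le T$ holds, and replace the test by $\top$ or $\bot$. Repeating this removes all tests.

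It remains to make terms tame while keeping the polarities of their free variables. We work from the inside out. By duality, the only case to consider is $\mu z.T$ with $T$ tame. Let $b_1(z),\dots,b_r(z)$ be the outermost occurrences of tests in $T$ that contain $z$ free. They lie outside all invariant arguments and all other tests. If one lies under an odd number of negations, write it as $\neg\neg b_i$ and absorb one negation into $b_i$. As $T$ is tame, we can now write
\[
T=T_0(z,b_1(z),\dots,b_r(z)).
\]
Here $T_0(z,\bar w)$ is positive in $z$ and $\bar w$, and none of its tests contains these variables. Each $b_i$ is positive in $z$ and takes values in $\{\bot,\top\}$. Put
\[
g(\bar w)=\mu z.T_0(z,\bar w),\qquad \bar w^0=(\bot,\dots,\bot),\qquad \bar w^{j+1}=\bar b(g(\bar w^j)).
\]
The term $g(\bar w^r)$ is tame. All substitutions are at positive positions, so polarities are kept.

The values of $\bar w^j$ increase in $\{\bot,\top\}^r$, so $\bar w^{r+1}=\bar w^r$. Hence $g(\bar w^r)$ is a fixed point of $T$. Let $e$ be the least fixed point. If $\bar w^j\le\bar b(e)$, then $T_0(e,\bar w^j)\le e$, so $g(\bar w^j)\le e$ and $\bar w^{j+1}\le\bar b(e)$. By induction $g(\bar w^r)\le e$, and so $g(\bar w^r)=\mu z.T$.
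\end{proof}

\subsection{Invariant Arguments}

An interpretation can fail to give a witness in two ways. Two heads may have equal invariant arguments, or a hidden invariant argument may fall into the base. The least profile shows when these coincidences are forced.

\begin{definition}
A problem is \emph{feasible} if $(\hX,\hB)$ is consistent and $\hB_{p,q}=\bot$ for all $(p,q)\in E$. Distinct variables $x,y$ \emph{collide} if $\hB_{x^+,y^-}=\hB_{y^+,x^-}=\top$. We always name them so that $x$ is hidden or both are visible. A hidden variable $x$ is \emph{determined} if $\neg\hX_{x^+}\le\hX_{x^-}$.
\end{definition}

Write $P[x:=y]$ for the result of replacing $x$ by $y$, and $P^x$ for $P$ with $x$ made visible. The \emph{weight} of a problem counts visible variables once and hidden variables twice. Both operations decrease it.

\begin{lemma}[Reduction]\label{lem:reduce}
A problem that is not feasible has no witness. For a feasible problem $P$, the following hold.
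\begin{enumerate}
\item If $x$ and $y$ collide, they are equal in every witness, and $P$ has a witness if and only if $P[x:=y]$ has one.
\item If $x$ is determined, its value is $\hX_{x^-}$ in every witness. So $P$ has a witness if and only if $P^x$ has one when $x$ is given this value.
\item If no variables collide and none is determined, then $P$ has a witness.
\end{enumerate}
\end{lemma}
\begin{proof}
A witness gives an interpretation. By Theorem~\ref{thm:profile}, its profile is consistent and above $(\hX,\hB)$, so the problem is feasible.

For the same reason, colliding variables are equal in every interpretation. Thus a witness for $P$ is one for $P[x:=y]$. Conversely, if $x$ is hidden, give it the value of $y$. If both are visible, they are already equal in $M$, because a feasible problem has an interpretation. This proves (1). For (2), every interpretation satisfies $\hX_{x^-}\le x\le\neg\hX_{x^+}\le\hX_{x^-}$.

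For (3), take an interpretation $L$ with profile $(\hX,\hB)$. It satisfies the conditions of $E$. Distinct variables have distinct values in $L$, since otherwise they would collide. No hidden $x$ has a value $m\in M$, since then $\hX_{x^-}=m=\neg\hX_{x^+}$. For each $F\in\Sigma$ and each tuple $\bar e$ in $L$, define $F^L(\bar e;\bar z)$ by the first case that applies.
\begin{itemize}
\item If $\bar e$ is the value of $\bar y$ for a head $G=(F,\bar y)$, use $G^L(\bar z)$. This head is unique.
\item If $F\in\Sigma_0$ and $\bar e$ lies in $M$, use $F^M(\bar e;\bar m)$, where $m_i$ is the largest element of $M$ below $z_i$.
\item Otherwise use $\bot$.
\end{itemize}
This function is monotone in $\bar z$. It extends $F^M$ when $F\in\Sigma_0$, because a head of $F$ whose invariant arguments lie in $M$ is visible. The values of the nodes are unchanged, so we have a witness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extension}]
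The trivial model has no proper extension and satisfies every atom. We treat it by a separate case, guarded by $\top\le\bot$. Using disjunctive normal form, we may then assume that $\varphi$ is a problem $P$.

(1) Take $\Sigma_0=\Sigma$, with $\bar a$ visible and all other variables hidden. Define $\psi_P$ by recursion on the weight. It states that $P$ is feasible and that one of the following holds:
\begin{itemize}
\item no variables collide and none is determined;
\item some $x$ and $y$ collide, and $\psi_{P[x:=y]}$ holds;
\item some $x$ is determined, and $\psi_{P^x}$ holds with the term $\hX_{x^-}$ substituted for $x$.
\end{itemize}
This is a quantifier-free formula with tests, in the visible variables. It is correct by Lemma~\ref{lem:reduce}, and Lemma~\ref{lem:tests} removes the tests.

(2) Take $\Sigma_0=\emptyset$ and $M=\{\bot,\top\}$, with all variables hidden. The witnesses are then exactly the nontrivial finite models of $P$. Compute the canonical family. Reject if $P$ is not feasible, and accept in case (3) of Lemma~\ref{lem:reduce}. Otherwise apply one instance of case (1) or (2) and repeat. The weight bounds the number of repetitions.
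\end{proof}

\begin{corollary}\label{cor:ptime}
For each fixed finite set of priorities, finite satisfiability of problems with these priorities is decidable in polynomial time.
\end{corollary}
\begin{proof}
In the procedure for (2), the automaton $\mathcal D$ is fixed and no head is visible. Over $\{\bot,\top\}$, the test $[\neg X_p\le X_q]$ equals $X_p\lor X_q$. So $\widehat\Sys(N,A)$ is a system of positive Boolean equations. It is solved by a parity game of polynomial size with a bounded number of priorities.
\end{proof}

\subsection{Deciding the First-Order Theory}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\Sigma$ be a finite signature with arbitrary variances.
\begin{enumerate}
\item Every finite model is contained in a countable open universe.
\item For every formula one can compute a quantifier-free formula, possibly with fixed points, that is equivalent to it in all open universes.
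\item It is decidable whether a sentence holds in all open universes.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) We first derive amalgamation. Let $K\subseteq M$ and $K\subseteq K'$ be finite models. Let $\varphi(\bar a,\bar x)$ be the conjunction of literals that describes the order and operations of $K'$, with $\bar a$ naming the elements of $K$. The formula $\psi$ of Theorem~\ref{thm:extension} holds in $K$. Being quantifier-free, it holds in $M$. So some finite extension of $M$ contains a copy of $K'$ over $K$.

Starting from a finite model $M_0$, build a chain $M_0\subseteq M_1\subseteq\cdots$ by such steps. Each $M_i$ gives countably many pairs $K\subseteq K'$ to treat, up to isomorphism over $K$. We can therefore arrange that each pair is eventually treated. The union of the chain is an open universe.

(2) It suffices to treat $\exists x.\,\varphi(\bar a,x)$ with $\varphi$ quantifier-free. Let $U$ be an open universe, and let $M$ be the subalgebra generated by the values of $\bar a$. If $x\in U$ satisfies $\varphi$, then $M$ and $x$ generate a finite extension of $M$ that satisfies $\varphi$. Conversely, every finite extension of $M$ embeds into $U$ over $M$. So $\exists x.\,\varphi$ holds in $U$ exactly when $\psi$ holds in $M$, or equivalently in $U$.

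(3) By (2), the sentence is equivalent to a quantifier-free sentence $\psi$. By (1) and local finiteness, $\psi$ holds in all open universes if and only if it holds in all finite models. Theorem~\ref{thm:extension}(2) decides this.
\end{proof}

In a locally finite model, $\mu z.T$ is the least $z$ with $T\le z$, and dually for $\nu$. So fixed points are themselves definable by plain formulas. In open universes, plain first-order formulas therefore define exactly the Boolean combinations of judgments between recursive types.

\subsection{Consequences for Lattices}

The \emph{Fra\"iss\'e limit} $\mathbb L$ of finite lattices is the unique countable, locally finite lattice that contains every finite lattice and realizes every finite extension of each finite sublattice. The limits $\mathbb K$ of nontrivial finite bounded lattices and $\mathbb O$ of nontrivial finite ortholattices are defined likewise~\cite{Hodges,Goldstern}.

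\begin{theorem}\label{thm:fraisse}
The first-order theories of $\mathbb O$, $\mathbb K$ and $\mathbb L$ are decidable.
\end{theorem}
\begin{proof}
The structure $\mathbb O$ is an open universe for the empty signature. To decide a sentence, eliminate its quantifiers and evaluate the result in $\{\bot,\top\}$.

We next show that $\mathbb K$ is the bounded-lattice reduct of $\mathbb O$. We use J\'onsson's gluing construction~\cite{Jonsson}. Let two finite bounded lattices intersect in a common bounded sublattice. Order their union by keeping both orders and, for $u,v$ in different parts, putting $u\le v$ when $u\le m\le v$ for a common element $m$. The meets and joins of both parts remain meets and joins in this poset, and hence in its MacNeille completion.

Let $K\subseteq\mathbb O$ and $K\subseteq K'$ be finite bounded lattices. Let $M$ be the subortholattice generated by $K$. Gluing $M$ and $K'$ along $K$ and completing gives a finite bounded lattice $L$ containing both. Take an order-dual copy $\{\tilde u\mid u\in L\}$ and glue it to $L$ along $M$, identifying $\tilde m$ with $\neg m$. Exchanging $u$ and $\tilde u$ is an order-reversing involution of the resulting poset. If $u\le\tilde u$ in this poset, then $u\le m\le\tilde u$ for some $m\in M$, so $u\le m\land\neg m=\bot$.

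The MacNeille completion consists of the closed sets of the symmetric relation $u\le\tilde v$. As in Lemma~\ref{lem:complete}, it is therefore an ortholattice. It is finite and extends $M$, so it embeds into $\mathbb O$ over $M$. This embeds $K'$ over $K$. Hence the reduct of $\mathbb O$ is $\mathbb K$, whose theory is thus decidable.

Finally, consider the isomorphisms between finite, possibly empty, sublattices of $\mathbb L$ and sublattices of $\mathbb K$ that avoid $\bot$ and $\top$. Such a map extends to any further element of $\mathbb L$: adjoin new bounds and use the extension property of $\mathbb K$. By the extension property of $\mathbb L$, it also extends to any further element of $\mathbb K$ for which the generated sublattice still avoids the bounds. By induction on quantifiers, a prenex sentence $Q_1x_1\cdots Q_nx_n.\,\theta$ holds in $\mathbb L$ if and only if it holds in $\mathbb K$ with each $Q_ix_i$ restricted to
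$x_1\land\dots\land x_i\ne\bot\AND x_1\lor\dots\lor x_i\ne\top$.
\end{proof}

\section{Subsumption Algorithm for Constrained Type Schemes}
\label{sec:subsumption}

We now consider sentences of the form
\begin{equation}\label{eq:ae}
\forall\bar a\ \exists\bar x.\ (D_1\text{ or }\cdots\text{ or }D_r),
\end{equation}
where each $D_i$ is a conjunction of plain literals. Every plain $\forall\exists$ sentence is equivalent to one of this form. For subsumption~\eqref{eq:subsume} the conversion has linear size, since each negated assumption becomes a disjunct. By Theorem~\ref{thm:main}(1), sentence~\eqref{eq:ae} is valid exactly when every finite model, with any values for $\bar a$, has a finite extension satisfying some $\exists\bar x.\,D_i$. We first remove the word ``finite''.

\begin{lemma}[Finite Models]\label{lem:fmp}
A finite conjunction of plain literals that is satisfiable in some model is satisfiable in a finite model.
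\end{lemma}
\begin{proof}
We may assume that the model is nontrivial. Run the procedure of Theorem~\ref{thm:extension}(2). The graph is acyclic, so the canonical family is the least fixed point, and Lemma~\ref{lem:sound} applies to the given model even if it is infinite. At each round, the problem is therefore feasible, and the reduced problem is still satisfied in that model. Hence the procedure accepts.
\end{proof}

\begin{theorem}\label{thm:infinite}
Sentence~\eqref{eq:ae} is valid if and only if every model, finite or not, with any values for $\bar a$, has an extension satisfying some $\exists\bar x.\,D_i$. In particular, a plain universal sentence is valid if and only if it holds in all models.
\end{theorem}
\begin{proof}
Suppose that a finite model $M$ has such an extension. Lemma~\ref{lem:fmp}, applied to $D_i$ together with the literals describing $M$, gives a finite one. This proves the ``if'' direction.

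Suppose that a model $M$, with some values for $\bar a$, has no such extension. By compactness, a finite conjunction $\chi(\bar a,\bar b)$ of plain literals true in $M$ implies, in all models, that every $\exists\bar x.\,D_i$ is false. By Lemma~\ref{lem:fmp} and Theorem~\ref{thm:main}(1), $\chi$ is satisfiable in an open universe. There~\eqref{eq:ae} fails.
\end{proof}

So on ground entailments, validity is the relation decided in~\cite{GK25}. We can also justify the description of open universes given in the introduction. By Lemma~\ref{lem:fmp}, they are existentially closed for plain formulas. Conversely, a locally finite existentially closed model is an open universe, by compactness and the amalgamation of finite models.

\begin{theorem}\label{thm:conp}
Validity of sentences of the form~\eqref{eq:ae} is coNP-complete. So is subsumption~\eqref{eq:subsume} in open universes, for plain constrained type schemes that may have free variables. Hardness holds without constructors, with one existential variable and one constraint.
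\end{theorem}
\begin{proof}
\textbf{Upper bound.} Check the trivial model directly. Otherwise the sentence fails exactly when there is a base $M$, with $\Sigma_0=\Sigma$ and $\bar a$ visible, over which none of the problems $P_i$ obtained from the $D_i$ has a witness. We describe the absence of a witness by short conjunctions of literals, called certificates.

Let $P$ be an acyclic problem, so that $(\hX,\hB)$ is the least fixed point of $\Sys(N,A)$. For a set $J$ of pairs of nodes, replace the test $[\neg X_p\le X_q]$ by $\top$ if $(p,q)\in J$, and by $\bot$ otherwise. Let $(X^J,B^J)$ be the least fixed point of the resulting equations. A \emph{schedule} is a list of distinct pairs $(p_1,q_1),\dots,(p_h,q_h)$. Let $J_j$ consist of its first $j$ pairs, and put $J=J_h$. The \emph{conditions} of the schedule are
\[
\neg X^{J_{j-1}}_{p_j}\le X^{J_{j-1}}_{q_j}\qquad(1\le j\le h).
\]
If they hold in $M$, then $(X^J,B^J)\le(\hX,\hB)$. Indeed, by induction on $j$, all tests in $J_j$ are true at $(\hX,\hB)$, which is thus a pre-fixed point of the equations for $J_j$. Moreover, equality holds for a maximal schedule whose conditions are true in $M$. For such a schedule, every test true at $(X^J,B^J)$ belongs to $J$, so this family is a pre-fixed point of $\Sys(N,A)$.

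A \emph{certificate} for $P$ consists of the conditions of a schedule and one of the following:
\begin{enumerate}
\item[(i)] the literal $X^J_s\not\le\neg X^J_t$ for some $(s,t)\in A$, or $\top\le B^J_{p,q}$ for some $(p,q)\in E$;
\item[(ii)] the literals $\top\le B^J_{x^+,y^-}$ and $\top\le B^J_{y^+,x^-}$ and a certificate for $P[x:=y]$, where $x,y$ are distinct, and $x$ is hidden or both are visible;
\item[(iii)] the literals $b\le X^J_{x^-}$ and $\neg b\le X^J_{x^+}$ and a certificate for $P^x[x:=b]$, where $x$ is hidden and $b$ is a new visible variable.
\end{enumerate}
We claim that $P$ has no witness over $M$ if and only if some certificate holds in $M$, for some values of its new variables. Use induction on the weight.

Suppose that a certificate holds and that a witness exists. The profile of the witness lies above $(X^J,B^J)$. This excludes (i). It forces $x=y$ in case (ii) and $x=b$ in case (iii), so the smaller problem has a witness, a contradiction. Conversely, suppose that no witness exists, and take a maximal schedule. By Lemma~\ref{lem:reduce}, either $P$ is not feasible, or a collision or a determined variable reduces it to a smaller problem without a witness. These cases give (i), (ii) and (iii), the last with $b=\hX_{x^-}$.

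Certificates have polynomial size when their terms are kept as systems. Their invariant arguments are variables. Their terms use only least-fixed-point systems and the duals of such systems, and no system depends on another. So a conjunction of certificates is a problem of polynomial size with priorities $0$ and $1$. To refute~\eqref{eq:ae}, guess a certificate for each $P_i$, with disjoint new variables, and add $\top\not\le\bot$. Then check finite satisfiability in polynomial time by Corollary~\ref{cor:ptime}.

\textbf{Lower bound.} Let $\theta=\bigvee_i\bigwedge_j l_{ij}$ be a propositional formula in disjunctive normal form over $\bar a$. Consider
\[
\forall\bar a\ \exists x.\quad \top\le\bigvee_i\bigwedge_j\bigl((l_{ij}\lor x)\land(l_{ij}\lor\neg x)\bigr).
\]
This is an instance of~\eqref{eq:subsume}, with $\Gamma$ and $C$ empty and $S=T=\bot$. We show that it is valid exactly when $\theta$ is a tautology.

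Take an assignment in $\{\bot,\top\}$ that falsifies $\theta$. Each meet then has a factor $x\land\neg x=\bot$, in every extension, so the sentence is not valid.

Now let $\theta$ be a tautology. The trivial model satisfies the constraint. Let $M$ be a nontrivial finite ortholattice with values for $\bar a$. Adjoin two elements $x$ and $\neg x$, comparable only with $\bot$ and $\top$. This gives an ortholattice in which $l\lor x=l\lor\neg x=\top$ for every $l\in M$ other than $\bot$. Declare a variable true when its value is not $\bot$. Then no true literal has value $\bot$. Some disjunct of $\theta$ consists of true literals, and the corresponding meet is $\top$.
\end{proof}

\section{Related Work}

The closest work is that of Guilloud and Kun\v{c}ak on orthologic with axioms~\cite{GK24} and with constructors~\cite{GK25}. It decides the plain universal Horn sentences of our theory, with a better time bound than we obtain. Our profile equations adapt their proof rules to work relative to a finite algebra. Guilloud, Gambhir and Kun\v{c}ak~\cite{GGK} study quantifiers that denote infima and suprema inside terms, and show that these cannot be eliminated into plain terms. Our quantifiers are the classical ones, applied to judgments.

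For types as trees, the first-order theory of non-structural subtyping is undecidable~\cite{Su}, while that of structural subtyping of non-recursive types is decidable~\cite{KR}. Trifonov and Smith~\cite{TS} define subsumption of constrained types semantically and give a decidable approximation. Already entailment without existential variables is PSPACE-hard in the non-structural model~\cite{HR}. Dolan~\cite{Dolan} argues that subtyping should be stable under extension of the type language, and decides subsumption for polar types in a distributive algebra. These results concern other models of types, and ours neither imply nor follow from them.

Nation and Paolini prove that infinite free lattices have a decidable universal theory~\cite{NP2} and an undecidable full theory~\cite{NP3}. Theorem~\ref{thm:fraisse} shows that the Fra\"iss\'e limit behaves differently. This lattice is studied by Goldstern~\cite{Goldstern}, and homogeneous lattices more generally by Abogatma and Truss~\cite{AT}. Kowalski and Metcalfe~\cite{KM} reprove the earlier result that lattices have no model completion. Their criterion hides a fixed point of a monotone term, as in our first example. Theorem~\ref{thm:extension} shows that, for finite ortholattices with constructors, adding fixed points to the language removes every obstacle to elimination. Ghilardi and van Gool~\cite{GvG} use automata in a related way to obtain model companions for temporal logics.

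Santocanale~\cite{Santocanale} decides the order of free $\mu$-lattices by a game on pairs of terms, which is the closest precursor of our thread game. Tracking threads with a deterministic automaton is standard in the $\mu$-calculus~\cite{NW}. Boja\'nczyk~\cite{Bojanczyk} decides finite satisfiability for the two-way $\mu$-calculus, and Ding et al.~\cite{Ding} give evaluation games for a lattice-based modal $\mu$-calculus. What our setting requires in addition is a game relative to an arbitrary finite base, whose outcome is given by terms of the original language. This is what allows the elimination to be iterated.

\section{Conclusions}

When quantifiers range over the finite extensions of a finite type hierarchy, orthologic subtyping has a decidable first-order theory. Least and greatest fixed points suffice to eliminate all quantifiers, for constructors of any variance. Subsumption of plain constrained type schemes does not depend on the finiteness assumption and is coNP-complete.

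Two questions remain open here. We do not know whether the full theory has an elementary decision procedure. We also do not know whether it stays decidable for existentially closed models that are not locally finite.

\end{document}
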